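# How Second-Order Particle Systems Make Noisy Message Passing Fault Tolerant on Bounded-Degree Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph Atomic Message Passing (HAMP) moves node features by attraction, repulsion, an Allen–Cahn force and Brownian noise. It has a first-order and a second-order form. Its authors observed that the second form tolerates more depth, and asserted without proof that class separation survives the noise. We prove that in continuous time the two forms behave very differently. With bounded interaction coefficients, the first-order system on a fixed hypergraph forgets its input exponentially fast. The second-order system can be made fault tolerant at every positive noise level.

Take any noiseless finite-precision network with sum aggregation on a bounded-degree hypergraph with $N$ nodes. It may have infinitely many layers. We construct bounded, symmetric, time-independent coefficients for which the noisy second-order system reproduces every layer at every node with probability at least $1-Ne^{-c\ell}$. Here $\ell$ is a sufficiently large factor by which the input is amplified. Layer $n$ is reached by time $O(n(\ell+\log n))$. The coefficients can be arbitrarily weak and can have any prescribed signs. They oscillate as functions of the features, and the features are allowed to grow. The proof shows that the Allen–Cahn force and these oscillations convert noise into an approximation of any slowly varying message passing field.

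## 1 Introduction

Ma, Yi, Liò, Jin and Wang [1] model hypergraph message passing as an interacting particle system. In their first-order model, HAMP-I, the forces act on the features. In their second-order model, HAMP-II, the forces act on velocities, and the features enter only through the interaction coefficients. Time plays the role of depth, and both models are driven by Brownian noise.

Two claims in [1] motivate this paper. The first, supported by experiments, is that the second-order model permits deeper message passing. The second, stated as a remark, is that separability persists under noise. The propositions of [1] concern noiseless systems whose interaction signs match the classes and whose inputs are already separated. They leave open whether a noisy particle network can keep its input, let alone compute with it, at unbounded depth.

There is a good reason to expect that it cannot. In HAMP-I the Allen–Cahn force confines the features, so the noise eventually erases them. In HAMP-II the features are free to run away, but nothing appears to steer them. Every force is odd in the velocities. If the features are frozen, the stationary mean velocity is therefore exactly zero, whatever the coefficients are. An error in a feature seems to meet no restoring force.

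We show that this reasoning fails when the coefficients oscillate in the features. Three waves whose frequencies sum to zero produce a drift at third order in the interaction strength. Because the Allen–Cahn force is nonlinear, this drift can be directed at either endpoint of a pair, although the force itself is reciprocal. Modulating one wave by a message delivers that message as a drift. Our contributions are as follows.

- **Emulation.** On hypergraphs of bounded degree, noisy HAMP-II with suitable coefficients follows any bounded, slowly varying first-order message passing field, up to an arbitrarily small error in the rescaled drift. The constants do not depend on $N$ (Theorem 4.1).
- **Fault tolerance.** On such hypergraphs, and at every positive noise level, HAMP-II can reproduce all layers of any finite-precision network with high probability. It uses $2d+1$ channels in place of $d$, amplifies the input by $O(\log N)$, and reaches layer $n$ in time $O(n\log(Nn))$ (Theorem 5.2).
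- **Obstructions.** With bounded coefficients, HAMP-I forgets its input exponentially fast. HAMP-II with constant coefficients also forgets, and emulation fails if linear friction replaces the Allen–Cahn force. The exponent in the error bound $e^{-c\ell}$ is optimal up to a constant factor (Propositions 5.1 and 5.3).

## 2 Preliminaries

**Hypergraphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N$ nodes. Write $i\sim j$ if the distinct nodes $i,j$ share a hyperedge, and let $\deg(i)$ count these neighbours. We say that $\mathcal G$ has *degree at most $\Delta$* if $1\le\deg(i)\le\Delta$ for all $i$.

A function attached to a pair $i\sim j$ is *local* if it depends only on the states of nodes in hyperedges containing both $i$ and $j$. It is *pairwise* if it depends only on the states of $i$ and $j$. We write $|\cdot|$ for the maximum norm.

**Message Passing in Hypergraphs.** Let $Q=\{0,\dots,q\}^d$. A *finite-precision network* is a sequence of layers

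$$y_i^{(n+1)}=\sum_{j\sim i}\phi^{(n)}_{ij}\big(y^{(n)}\big),\qquad n=0,1,2,\dots,\tag{1}$$

where each message $\phi^{(n)}_{ij}:Q^{\mathcal V}\to[-q,q]^d$ is local and each layer maps $Q^{\mathcal V}$ into itself. The messages are otherwise arbitrary.

A nodewise update $\psi(y_i)$ is the layer $\phi_{ij}=\psi(y_i)/\deg(i)$. A message from a hyperedge $e$ to $i$ can be assigned to any one other node of $e$. Thus a round of node-to-hyperedge-to-node passing with sum aggregation, followed by a nonlinear update, takes two layers and enough channels to hold the sum. A network of finite depth is continued by identity layers.

**Noisy Particle Systems.** Fix $\delta,\epsilon>0$. Coefficients $f_{ij}(x)\in\mathbb R$ are *admissible* if they are local, bounded, locally Lipschitz and symmetric in $i,j$. HAMP-I is

$$dx_i=\Big[\sum_{j\sim i}f_{ij}(x)(x_j-x_i)+\delta(1-x_i^2)x_i\Big]dt+\epsilon\,dB_i,\tag{2}$$

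and HAMP-II is

$$dx_i=v_i\,dt,\qquad dv_i=\Big[\sum_{j\sim i}f_{ij}(x)(v_j-v_i)+\delta(1-v_i^2)v_i\Big]dt+\epsilon\,dB_i.\tag{3}$$

The cubic term acts on each channel separately, and the $B_i$ are independent standard Brownian motions. The cubic term prevents explosion.

For pairwise coefficients these are Eqs. (4)–(6) of [1], with $f_{ij}=\sum_{e\ni i,j}f_\beta(x_i,x_j,e)$. The implementation in [1] also re-injects the initial state at each step. The equations contain no such term, and we do not use one.

## 3 Message Passing based on Oscillating Interactions

**Free Particles.** Without interaction, each velocity coordinate has invariant density

$$\gamma(v)\propto\exp\big(-\delta(1-v^2)^2/(2\epsilon^2)\big).$$

For any finite set of coordinates, let $\langle\cdot\rangle$ denote the mean under the product of these laws, and let

$$\mathcal A=\sum_\alpha\Big[\tfrac{\epsilon^2}{2}\partial_{v_\alpha}^2+\delta(1-v_\alpha^2)v_\alpha\partial_{v_\alpha}\Big].$$

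For real $k\ne0$ put $R_k=(-\mathcal A-\mathrm i\,k\cdot v)^{-1}$. Let $R_0h$ be the mean-zero solution of $-\mathcal Au=h-\langle h\rangle$. Lemma A.2 constructs these operators. In one variable, set $\chi=R_0v$.

**Resonant Triads.** For two scalar particles, write

$$\mathcal B=(v_2-v_1)(\partial_{v_1}-\partial_{v_2}),\qquad\boldsymbol\chi=(\chi(v_1),\chi(v_2)).$$

A *triad* is a triple $T=(k_1,k_2,k_3)$ of nonzero vectors in $\mathbb R^2$ with sum zero. Its *drift vector* is

$$\mu(T)=\frac1{4\mathrm i}\sum_{\pi\in S_3}\big\langle\mathcal B\,R_{k_{\pi(1)}+k_{\pi(2)}}\,\mathcal B\,R_{k_{\pi(1)}}\,\mathcal B\boldsymbol\chi\big\rangle.\tag{4}$$

This is the third-order drift of the two particles under the coefficient $\cos(k_1\cdot x)+\cos(k_2\cdot x)+\sin(k_3\cdot x)$. The next lemma is the core of the paper.

**Lemma 3.1 (One endpoint can be driven alone).** For all $\delta,\epsilon>0$ there are two triads $T_n=(k_{n1},k_{n2},k_{n3})$, $n=1,2$, and real numbers $c_1,c_2$ such that

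$$c_1\mu(T_1)+c_2\mu(T_2)=(1,0).$$

The eight coordinates of $k_{11},k_{12},k_{21},k_{22}$ can be taken linearly independent over $\mathbb Q$.

**Interaction Force.** Fix these triads and define two functions on $\mathbb R^2$:

$$G_0(u)=\sum_{n=1}^2\big[\cos(k_{n1}\cdot u)+\cos(k_{n2}\cdot u)\big],\qquad G_1(u)=\sum_{n=1}^2c_n\sin(k_{n3}\cdot u).$$

Suppose we are given messages $b_{ij}(x)\in[-M,M]^d$ for the ordered pairs $i\sim j$, and signs $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$. For a strength $a>0$, set

$$f_{ij}=a\,(\sigma_{ij}A+g_{ij}+g_{ji}),\qquad g_{ij}=\sum_{r=1}^d\Big[G_0(x_i^r,x_j^r)+b^r_{ij}(x)\,G_1(x_i^r,x_j^r)\Big],\tag{5}$$

where $r$ indexes channels and $A=1+2d\big(4+M|c_1|+M|c_2|\big)$. Then $a\le\sigma_{ij}f_{ij}\le2aA$. The formula is the same on every hypergraph, and it gives pairwise coefficients whenever the messages are pairwise.

## 4 Scale Translation: From Second-Order to First-Order Dynamics

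At large scales, the noisy system with coefficients (5) follows the noiseless equation $\dot x_i=a^3\sum_jb_{ij}(x)$. No relation between $b_{ij}$ and $b_{ji}$ is required.

**Theorem 4.1 (Emulation).** Fix $\epsilon,\delta,M>0$, integers $\Delta,d\ge1$, and $\xi\in(0,1)$. There are $a,c,\ell_0>0$, depending only on these parameters, for which the following holds with $\nu=a^3$.

Let $\mathcal G$ have degree at most $\Delta$. Let the messages $b_{ij}$ be smooth, local, bounded by $M$ and $\ell_0^{-1}$-Lipschitz. Then the coefficients (5) satisfy $0<\sigma_{ij}f_{ij}\le\xi$. For every initial state of (3), every node $i$ and every $\lambda\ge\ell_0$, with probability at least $1-e^{-c\lambda}$,

$$\Big|x_i(t)-x_i(0)-\nu\int_0^t\sum_{j\sim i}b_{ij}(x(s))\,ds\Big|\le\xi\,(\lambda+\nu t)\qquad\text{for all }t\ge0.\tag{6}$$

A first consequence is that one channel suffices for permanent separation.

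**Corollary 4.2 (Separation under noise).** Fix $\epsilon,\delta,\Delta$ and $\xi\in(0,1/2)$. There are $\nu,c,C>0$ such that, for $\ell\ge C$, every hypergraph of degree at most $\Delta$ has pairwise coefficients on one channel, of any prescribed signs, with the following property. If $|x_i(0)|\ge\ell$, then with probability at least $1-e^{-c\ell}$,

$$|x_i(t)-x_i(0)-\nu t\operatorname{sign}x_i(0)|\le\xi(\ell+\nu t)\qquad\text{for all }t\ge0.$$

For example, let two classes start at $\pm\ell$. With probability at least $1-Ne^{-c\ell}$, the within-class variance stays $O(\xi^2)$ times the squared distance between the class means at all times. This is the ratio used to define $L_2$ separation in [1, 4].

## 5 Theory of Fault Tolerance

**Why Does HAMP-I Forget?** The Allen–Cahn force brings every input into a bounded set in unit time with probability at least one half. The noise then mixes it. The following consequence is standard.

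**Proposition 5.1.** Fix a hypergraph and admissible coefficients. There are $C,c>0$, depending on the system, such that the laws at time $t$ of (2) from any two inputs are within $Ce^{-ct}$ in total variation.

No amplification of the input and no choice of readout avoids this loss.

**Why Can HAMP-II Go Arbitrarily Deep?** Theorem 4.1 lets us prescribe a drift that computes, corrects errors and synchronizes neighbours. The scale of the stored values grows logarithmically in time, so the failure probabilities are summable.

**Theorem 5.2 (Fault tolerance at every noise level).** Fix $\epsilon,\delta,\eta>0$ and integers $\Delta,q,d\ge1$. There are $C,c>0$, and for each $\ell\ge C$ a decoder $D_\ell:\mathbb R^{2d+1}\to\mathbb N_0\times\mathbb Z^d$, with the following property.

Take any hypergraph of degree at most $\Delta$, any finite-precision network (1) on it, and any signs $\sigma_{ij}$. There are smooth admissible coefficients on $2d+1$ channels, with $0<\sigma_{ij}f_{ij}\le\eta$, such that the following holds for every input $y^{(0)}\in Q^{\mathcal V}$ and every initial velocity. Start (3) from $x_i(0)=(0,\ell y_i^{(0)},0)$. With probability at least $1-Ne^{-c\ell}$,

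$$D_\ell(x_i(t))=\big(n_i(t),\,y_i^{(n_i(t))}\big)\qquad\text{for all }i\in\mathcal V\text{ and all }t\ge0,$$

where $n_i(t)\ge n$ whenever $n\ge1$ and $t\ge Cn(\ell+\log n)$. If the messages of the network are pairwise, so are the coefficients.

Thus $\ell=O(\log N)$ gives failure probability at most $1/N$ for the entire infinite computation. If the noiseless network settles on a classification, the noisy system displays that classification at all sufficiently large depths. Purely attractive coefficients suffice, and so do purely repulsive ones.

**Which Ingredients Are Needed?** Theorem 4.1 fails without noise, since a system started at zero velocity never moves. The next proposition treats the other ingredients.

**Proposition 5.3.** Consider (3) with admissible coefficients bounded by $M$, on a hypergraph of degree at most $\Delta$.

1. Almost surely, if all the coefficients $f_{ij}(x(t))$ converge as $t\to\infty$, then $x(t)/t\to0$.
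2. Suppose the coefficients are constant. For $t\ge\max(1,|x-x'|)$, the laws at time $t$ from the states $(x,0)$ and $(x',0)$ are within $C|x-x'|/\sqrt t$ in total variation. Here $C$ depends on the system.
3. If linear friction $-\delta v_i$ replaces the Allen–Cahn force, then $t^{-1}\sum_ix_i(t)\to0$ almost surely. In particular, Theorem 4.1 fails.
4. Let $x,x'$ differ at one node only, by at most $\ell$, where $\ell\ge1$. Every test between the initial states $(x,0)$ and $(x',0)$, based on the full state at a time $t\ge\ell$, errs with probability at least $\frac14e^{-C\ell}$ on one of them. Here $C$ depends only on $\epsilon,\delta,\Delta,M$ and the number of channels.

All proofs are in Appendix A.

## 6 Related Work

**Particle Message Passing.** ACMP [2] introduced attraction, repulsion and the Allen–Cahn force into graph networks. GraphCON [5] uses second-order oscillators against over-smoothing. Their guarantees, like the propositions of [1], concern deterministic dynamics. To our knowledge, Theorem 5.2 is the first guarantee of reliable computation at unbounded depth for these models under persistent additive noise.

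**Collective Dynamics.** The deterministic theory behind HAMP-II is due to Fang, Ha and Jin [3]. Jin and Shu [4] treat opposing groups with random communication rates. Stochastic Cucker–Smale models are surveyed in [6], and [7] proves mean-square flocking under bounds on noise and delay. These works ask when a given interaction produces flocking or separation. We ask which motions the class of interactions can generate.

**Noise-Induced Transport.** The conversion of fluctuations into directed motion is classical [8, 9]. It also occurs for active particles in activity landscapes without external forces [10], and state-dependent friction is known to induce drift [11]. Our proof of Theorem 4.1 uses perturbed test functions [12]. Separating effects by resonant sets of frequencies is an idea from nonholonomic control [13]. The new step is Lemma 3.1, which shows that a reciprocal scalar interaction controls both endpoints independently for all $\delta$ and $\epsilon$.

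**Reliable Computation.** Circuits whose gate error lies below a threshold can compute reliably with logarithmic overhead [14, 15]. Recurrent analog networks with bounded states and Gaussian noise have only fading memory [16], in agreement with Proposition 5.1. Theorem 5.2 needs no noise threshold because the features are unbounded and can average the noise for longer. Its proof adapts alternating registers with error correction [17, 18] and a network synchronizer [19].

## 7 Conclusion

Under persistent noise and bounded interactions, first-order HAMP loses its input. On hypergraphs of bounded degree, second-order HAMP can run any finite-precision network forever with logarithmic slowdown. The noise supplies the motion, the oscillating coefficients direct it, and the Allen–Cahn force lets each node be steered separately.

The results concern continuous time and designed coefficients. The constants are not explicit and may be large. We do not analyse a fixed-step discretization or show that training finds these coefficients. We also leave open whether monotone Cucker–Smale kernels can retain information forever.

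## A Theoretical Results and Proofs

We use the exponential martingale inequality. If a continuous martingale $Z$ starts at $0$ and has quadratic variation at most $Ct$, then

$$\mathbb P\big(|Z_t|\ge\lambda+\beta t\text{ for some }t\big)\le2e^{-2\lambda\beta/C}.\tag{7}$$

### A.1 Velocity estimates

**Lemma A.1.** Let the coefficients in (3) be bounded by $M$. Fix a node $i$ and put

$$\omega_j=(2\Delta)^{-\operatorname{dist}(i,j)},\qquad\Psi=1+\sum_{j,r}\omega_j(v_j^r)^2.$$

For every initial state,

$$\int_0^t\sqrt\Psi\,ds\le C(1+t+|Z_t|),\qquad\mathbb E\int_0^t\Psi^2\,ds\le C(\Psi(0)+t).$$

Here $Z$ is a continuous martingale from $0$ with quadratic variation at most $\epsilon^2t$, and $C$ depends only on $\epsilon,\delta,\Delta,d,M$.

*Proof.* We have $\sum_j\omega_j\le2$, and the weights of neighbours differ by a factor of at most $2\Delta$. Hence the interaction contributes at most $C\Psi$ to the drift of $\Psi$. By Cauchy–Schwarz, $\sum_{j,r}\omega_j(v_j^r)^4\ge(\Psi-1)^2/(2d)$. So $\Psi$ has drift at most $C-c\Psi^2$, which gives the second bound after localization.

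The quadratic variation of $\Psi$ grows at rate at most $4\epsilon^2\Psi$. The function $-\Psi^{-1/2}$ is bounded, increasing and concave on $[1,\infty)$. By Itô's formula, its drift is at most $(C-c\sqrt\Psi)/2$ and its quadratic variation grows at rate at most $\epsilon^2$. Integration gives the first bound. ∎

**Lemma A.2.** Let $L$ be an $n\times n$ matrix, and let $\mathcal A_L$ generate the diffusion

$$dv=\big(Lv+\delta(1-v^2)v\big)dt+\epsilon\,dB$$

in $\mathbb R^n$. It has a unique invariant law, which is symmetric under $v\mapsto-v$.

Let $k\in\mathbb R^n$, and let $h$ be smooth, with $h$ and each of its derivatives $O(1+|v|)$. If $k=0$, assume that $h$ has mean zero. Put

$$P_t^kh(v)=\mathbb E_v\Big[e^{\mathrm ik\cdot\int_0^tv_s\,ds}\,h(v_t)\Big],\qquad u=\int_0^\infty P^k_th\,dt.$$

Then $-(\mathcal A_L+\mathrm ik\cdot v)u=h$, and $u$ and each of its derivatives are bounded. For $k=0$ the bounds are uniform over bounded sets of matrices $L$.

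*Proof.* **Mixing.** For $p\ge2$, Itô's formula and Jensen's inequality show that $m(t)=\mathbb E\|v_t\|_2^p$ satisfies $m'\le C-cm^{1+2/p}$. Therefore

$$\sup_{v_0}\big(\mathbb E|v_t|^p\big)^{1/p}\le C_p(1+t^{-1/2}).\tag{8}$$

In particular, $v_{1/2}$ lies in a fixed ball with probability at least $1/2$. The drift is bounded on a larger ball. The interior lower bound for the heat kernel killed outside that larger ball gives

$$\mathbb P_{v_0}(v_1\in\cdot)\ge c\,\mathrm{Leb}\big(\cdot\cap[-1,1]^n\big)\qquad\text{for all }v_0.\tag{9}$$

This is Doeblin's condition. It gives a unique invariant law and uniform exponential convergence in total variation. Uniqueness gives the symmetry.

Now let $k\ne0$. By Girsanov's theorem, $(\int_0^1v_s\,ds,\,v_1)$ has a Lebesgue density. Hence

$$\varrho(v):=\mathbb E_v\Big|\mathbb E_v\big[e^{\mathrm ik\cdot\int_0^1v_s\,ds}\,\big|\,v_1\big]\Big|<1\qquad\text{for every }v.$$

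For bounded $g$ we have $|P_2^kg|\le\|g\|_\infty P_1^0\varrho$, and $\sup P_1^0\varrho<1$ by (9).

In both cases, (8) now gives $\|P_t^kh\|_\infty\le Ct^{-1/2}e^{-ct}$. So $u$ is bounded and solves the equation in the sense of distributions.

**Derivatives.** By elliptic regularity, $u$ is smooth. Interior Schauder estimates on balls of radius $(1+|v|)^{-3}$ show that each derivative of $u$ grows at most polynomially.

The Jacobian of the drift is bounded above as a quadratic form, so $\partial v_t/\partial v_0$ is bounded for $t\le1$. Higher derivatives of the flow solve the same linear equation, with sources bounded by $C(1+|v_s|)$ times products of lower derivatives. They are thus bounded by polynomials in $\int_0^1|v_s|\,ds$. By (8) and Minkowski's inequality, every moment of this integral is bounded uniformly in $v_0$.

Finally, differentiate the identity

$$u=\int_0^1P_t^kh\,dt+P_1^ku$$

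under the expectations. By (8), each derivative of $P_t^kh$ is $O(t^{-1/2})$, and each derivative of $P_1^ku$ is bounded. When $k=0$, all constants depend on $L$ only through a bound on its norm. ∎

The operators $R_k$ of Section 3 are those of Lemma A.2 with $L=0$.

### A.2 Proof of Lemma 3.1

The reflection $v\mapsto-v$ commutes with $\mathcal B$, exchanges $R_k$ and $R_{-k}$, and changes the sign of $\boldsymbol\chi$. Thus each bracket in (4) changes sign when the triad is negated. Negating the triad also conjugates the bracket. So the brackets are purely imaginary, and $\mu(T)$ is real.

We show that the drift vectors of small triads span $\mathbb R^2$. The method is to continue (4) to complex frequencies and evaluate a residue.

**Step 1: a strict correlation inequality.** Solving $-\mathcal A\chi=v$ in one variable gives

$$\chi'(v)=\frac{2}{\epsilon^2\gamma(v)}\int_{|v|}^\infty u\,\gamma(u)\,du=\frac1{\epsilon^2}\int_0^\infty\exp\Big(-\frac{\delta\,(s^2+2s(v^2-1))}{2\epsilon^2}\Big)ds.$$

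Hence $\chi'$ is positive and strictly decreasing in $|v|$. Since $\chi$ is odd, $v\chi(v)$ is nonnegative and strictly increasing in $|v|$. Put

$$D=\langle v\chi\rangle,\qquad\kappa_1=\langle v\chi\chi'\rangle,\qquad\kappa_2=\langle v\chi\rangle\langle\chi'\rangle.$$

Chebyshev's correlation inequality gives

$$D>0,\qquad0<\kappa_1<\kappa_2.\tag{10}$$

This is where the nonlinearity matters. For linear friction, $\chi'$ is constant and $\kappa_1=\kappa_2$.

**Step 2: the pole of the resolvent.** Let $\mathcal H$ be the complex Sobolev space $H^1(\gamma\otimes\gamma)$, and let $\mathcal H_0$ be its mean-zero subspace. We use the bilinear pairing $\langle g,h\rangle=\langle gh\rangle$.

Integrating $\operatorname{div}(v|h|^2\,\gamma\otimes\gamma)$ over $\mathbb R^2$ shows that $\|\,|v|h\|_{L^2}\le C\|h\|_{\mathcal H}$. Therefore $\mathcal A$, $\mathcal B$ and multiplication by $v_\alpha$ are bounded maps $\mathcal H\to\mathcal H^*$. The law $\gamma$ is a bounded perturbation of a strongly log-concave law, so it satisfies a Poincaré inequality. Thus $-\mathcal A:\mathcal H_0\to\mathcal H_0^*$ is invertible.

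For small $k\in\mathbb C^2$, a Neumann series shows that the compression of $-\mathcal A-\mathrm ik\cdot v$ to $\mathcal H_0$ has an inverse $S_k$, holomorphic in $k$. We apply $S_k$ to elements of $\mathcal H^*$ by restricting them to $\mathcal H_0$, so that $S_0=R_0$. Define

$$e_k=1+\mathrm iS_k(k\cdot v),\qquad\lambda(k)=\langle k\cdot v,S_k(k\cdot v)\rangle.$$

The functional $(-\mathcal A-\mathrm ik\cdot v)e_k$ vanishes on $\mathcal H_0$ and takes the value $\lambda(k)$ at $1$. Whenever $\lambda(k)\ne0$, the unique solution in $\mathcal H$ of $(-\mathcal A-\mathrm ik\cdot v)u=h$ is therefore

$$R_kh=S_kh+\frac{\langle e_k,h\rangle}{\lambda(k)}\,e_k.\tag{11}$$

The function $\lambda$ is even, by the reflection symmetry. The Neumann series gives

$$\lambda(k)=D\,k\cdot k+O(|k|^3),\qquad e_k=1+\mathrm ik\cdot\boldsymbol\chi-R_0\big[(k\cdot v)(k\cdot\boldsymbol\chi)\big]+O(|k|^3).$$

So (11) applies to all small real $k\neq0$. It agrees with Lemma A.2, whose solutions lie in $\mathcal H$. In particular, $\mu$ is continuous on small triads.

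**Step 3: matrix elements.** Direct calculation gives

$$K:=-\big(\langle\chi(v_\alpha),\mathcal B\chi(v_\beta)\rangle\big)_{\alpha,\beta}=\begin{pmatrix}\kappa_1&-\kappa_2\\-\kappa_2&\kappa_1\end{pmatrix}.$$

Let $\psi=R_0(v\chi)$ in one variable, and write $k=(k^1,k^2)$. Then

$$R_0\big[(k\cdot v)(k\cdot\boldsymbol\chi)\big]=(k^1)^2\psi(v_1)+(k^2)^2\psi(v_2)+k^1k^2\chi(v_1)\chi(v_2).$$

Put $\Theta(k)=\langle v\psi'\rangle\,k\cdot k-2\kappa_2k^1k^2$. Since $\mathcal B1=0$ and $\langle\mathcal B\boldsymbol\chi\rangle=0$, we obtain

$$\begin{aligned}\langle e_k,\mathcal B\boldsymbol\chi\rangle&=-\mathrm iKk+O(|k|^2),\\ \langle e_{-p},\mathcal Be_k\rangle&=\Theta(k)-p\cdot Kk+O\big((|k|+|p|)^3\big).\end{aligned}\tag{12}$$

**Step 4: the residue.** Suppose that $\zeta\in\mathbb R^2$ is orthogonal to $\mu(T)$ for every small triad. By (11), the function

$$\Xi(k,p)=4\mathrm i\,\lambda(k)\lambda(p)\lambda(k+p)\;\zeta\cdot\mu(k,-k-p,p)$$

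extends holomorphically to a neighbourhood of $0$ in $\mathbb C^4$. It vanishes at real points, so it vanishes identically.

Evaluate it at a point where $\lambda(k)=\lambda(p)=0$. The only surviving terms in (4) are those with both poles. These come from the two permutations that place $-k-p$ in the middle. Thus

$$0=\lambda(k+p)\;\zeta\cdot\big[\Gamma(k,p)+\Gamma(p,k)\big],\qquad\Gamma(k,p)=\langle\mathcal Be_{-p}\rangle\langle e_{-p},\mathcal Be_k\rangle\langle e_k,\mathcal B\boldsymbol\chi\rangle.\tag{13}$$

Such points exist. The holomorphic function $s^{-2}\lambda(s(1,w))$ equals $D(1+w^2)$ at $s=0$. By the implicit function theorem, it has zeros $w_\pm(s)=\pm\mathrm i+O(s)$. For $z\in\{1,-1\}$ and small $s\ne0$, take

$$k=s(1,w_+(s)),\qquad p=zs(1,w_-(s)).$$

Then $\lambda(k)=\lambda(p)=0$, while $\lambda(k+p)=4Dzs^2+O(s^3)\ne0$. Up to errors $O(s^3)$,

$$\Theta(k)=-2\mathrm i\kappa_2s^2,\qquad\Theta(p)=2\mathrm i\kappa_2s^2,\qquad p\cdot Kk=2\kappa_1zs^2.$$

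By (12), the vector $\Gamma(k,p)+\Gamma(p,k)$ equals

$$4\kappa_2s^5\,K\left[(\kappa_1-\mathrm i\kappa_2z)\binom1{-\mathrm i}-(\kappa_1z+\mathrm i\kappa_2)\binom1{\mathrm i}\right]+O(s^6).$$

Its leading term is

$$-8\mathrm i\kappa_2(\kappa_1^2-\kappa_2^2)s^5\binom01\quad\text{for }z=1,\qquad8\kappa_2(\kappa_1^2-\kappa_2^2)s^5\binom10\quad\text{for }z=-1.$$

By (10) and (13), $\zeta=0$.

Hence two small triads have linearly independent drift vectors. This condition is open, and rationally independent coordinates are dense. Perturb the triads accordingly and solve for $c_1,c_2$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Fix a node $i$ and a channel $r$. Constants $C$ depend only on $\epsilon,\delta,\Delta,d,M$.

**Step 1: local correctors.** First replace each message $b_{jl}(x)$ in (5) by a constant $\theta_{jl}\in[-M,M]^d$. The generator of (3) is then $\mathcal L_0+a\mathcal L_1$, where

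$$\mathcal L_0=v\cdot\nabla_x+\mathcal A,\qquad\mathcal L_1=\sum_m\hat g_m\,e^{\mathrm ik_m\cdot x}\,\mathcal B_m.$$

The sum runs over the Fourier modes of (5). A mode $m$ belongs to a pair $\{j,l\}$, and $\mathcal B_m=(v_l-v_j)\cdot(\nabla_{v_j}-\nabla_{v_l})$.

Each pair has one zero mode, with coefficient $\sigma_{jl}A$. Every other mode places the two coordinates of some $\pm k_{nh}$ on one channel of an ordered pair. Each mode has a conjugate mode, with frequency $-k_m$ and coefficient $\overline{\hat g_m}$.

For a finite sum $F=\sum_ke^{\mathrm ik\cdot x}h_k(v)$, put

$$\mathcal RF=\sum_ke^{\mathrm ik\cdot x}R_kh_k,\qquad[F]=\langle h_0\rangle.$$

Then $\mathcal L_0\mathcal RF=[F]-F$. Define

$$u_0=\chi(v_i^r),\qquad u_n=\mathcal R\mathcal L_1u_{n-1},\qquad\beta_n=[\mathcal L_1u_{n-1}]\qquad(n=1,2,3).$$

The real function $U=\sum_{n=0}^3a^nu_n$ satisfies

$$(\mathcal L_0+a\mathcal L_1)(x_i^r+U)=a\beta_1+a^2\beta_2+a^3\beta_3+a^4\mathcal L_1u_3.\tag{14}$$

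The operator $\mathcal B_m$ annihilates functions that do not depend on the velocities of its pair. So $u_n$ involves only nodes within distance $n$ of $i$, and it is a sum of at most $C$ terms. Each term is a polynomial in $\theta$, times a plane wave in $x$, times a function of $v$.

By Lemma A.2 and induction, these functions of $v$ are bounded and have bounded derivatives. Up to relabelling nodes, only finitely many of them occur over all hypergraphs of degree at most $\Delta$. For $a\le1$, it follows that

$$|U|+|\nabla_vU|+|\nabla_\theta U|\le C,\qquad|\mathcal L_1u_3|\le C\sqrt\Psi,\tag{15}$$

with $\Psi$ as in Lemma A.1.

**Step 2: resonances.** The number $\beta_n$ is the sum of

$$\hat g_{m_1}\cdots\hat g_{m_n}\,\big\langle\mathcal B_{m_n}R_{k_{m_1}+\dots+k_{m_{n-1}}}\cdots\mathcal B_{m_2}R_{k_{m_1}}\mathcal B_{m_1}u_0\big\rangle\tag{16}$$

over sequences of modes with total frequency zero. We classify these sequences for $n\le3$.

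By rational independence, the twelve coordinates of the two triads are nonzero and have distinct absolute values. Hence two nonzero modes cancel only if they are conjugate.

Suppose three nonzero modes sum to zero. Every coordinate in their supports must be covered at least twice. So they lie in one channel, and they either share one pair or form a triangle.

In a triangle, the two entries at each node have the same absolute value. They are therefore both first coordinates or both second coordinates of triad vectors. Each mode has one entry of each kind, so this would properly two-colour a triangle, which is impossible.

On a single pair, the entries at one node lie in four independent two-dimensional $\mathbb Q$-spaces, indexed by the triad and the orientation. Three nonzero entries can cancel only within one space. The modes then form a permutation of $T_1$, $T_2$, $-T_1$ or $-T_2$ on one ordered pair. Call such a sequence *triadic*.

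In every other resonant sequence, the nonzero modes are absent or form one conjugate pair. Conjugating all the modes then preserves the product of coefficients in (16). It changes the sign of the bracket, by the reflection $v\mapsto-v$. These terms cancel, and in particular $\beta_1=\beta_2=0$.

A triadic sequence contributes zero unless its pair contains $i$. It also contributes zero unless its channel is $r$, as one sees by reflecting only the velocities in channel $r$. The remaining brackets are those of (4).

Consider the triad $T_n$ on the ordered pair $(i,j)$. Its coefficients multiply to $c_n\theta_{ij}^r/(8\mathrm i)$, and $-T_n$ makes an equal contribution. Together they give the first coordinate of $c_n\theta_{ij}^r\mu(T_n)$. The ordered pair $(j,i)$ gives the second coordinate of $c_n\theta^r_{ji}\mu(T_n)$. By Lemma 3.1,

$$\beta_3=\sum_{j\sim i}\theta_{ij}^r.\tag{17}$$

**Step 3: varying messages.** Now put $\theta=b(x)$, and require $2aA\le\xi$ and $\ell_0\ge a^{-4}$. Apply Itô's formula to $x_i^r+U(x,v;b(x))$.

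The only drift term beyond (14) is $\nabla_\theta U\cdot(v\cdot\nabla_xb)$. By locality and (15), it is at most $C\ell_0^{-1}\sqrt\Psi$ in absolute value. The martingale part $Z'$ has quadratic variation at most $Ct$.

Let $E_i^r(t)$ be channel $r$ of the error in (6). Equations (14), (15), (17) and Lemma A.1 give

$$|E_i^r(t)|\le C+|Z'_t|+Ca^4(1+t+|Z_t|).$$

Choose $a$ so that also $Ca\le\xi/2$, and then choose $\ell_0\ge2(C+1)/\xi$. For $\lambda\ge\ell_0$,

$$|E_i^r(t)|\le\tfrac\xi2(\lambda+\nu t)+|Z_t|+|Z_t'|.$$

By (7), both martingales stay below $\frac\xi4(\lambda+\nu t)$ in absolute value, except with probability $4\exp(-\xi^2\nu\lambda/(8C))$. Sum over the channels, and absorb the factor $4d$ by enlarging $\ell_0$. ∎

*Proof of Corollary 4.2.* Take a smooth odd function $h$ with $|h|\le1$ and $h=1$ on $[1/2,\infty)$. Put $b_{ij}=h(x_i/\ell)/\deg(i)$, and apply (6) with $\lambda=\ell$. Until $|x_i|$ reaches $\ell/2$, the total message equals $\operatorname{sign}x_i(0)$. During that time, (6) gives $|x_i(t)|\ge(1-\xi)(\ell+\nu t)>\ell/2$. So that level is never reached. ∎

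### A.4 Proof of Theorem 5.2

We design a robust first-order system and emulate it with Theorem 4.1.

**Step 1: the program.** Give each node a clock $P_i\in\mathbb R$ and two registers $Y_i^0,Y_i^1\in\mathbb R^d$. Layer $n$ will be stored in register $n\bmod2$. Choose smooth functions $\alpha,\rho,g$ with values in $[0,1]$ such that:

- $\alpha=1$ near $0$, and $\alpha$ is supported in $(-\frac14,\frac14)$;
- $\rho=0$ on $(-\infty,\frac14]$, and $\rho=1$ on $[\frac12,\infty)$;
- $g=1$ on $[3,4]$, and $g$ is supported in $(2,5)$.

Let $\operatorname{cl}$ be smooth, equal to the identity on $[-1,q+1]$, and locally constant outside $[-2,q+2]$. It acts coordinatewise. Using a fixed bump around each grid point, extend each message $\phi_{ij}^{(n)}$ to a smooth function of its local arguments. The extension is constant within distance $\frac14$ of each grid point and vanishes at distance at least $\frac12$ from the grid.

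Fix $J\ge8$ with $(q+1)e^{-2J/3}+1/(2J)<1/8$. Define the clock field

$$H_i^{\rm clock}=1-2\sum_{j\sim i}\sum_{m\in\mathbb Z}\alpha(P_i-m)\,\rho(m-P_j).\tag{18}$$

For $p\in\{0,1\}$, define the register field

$$\begin{aligned}H_i^p={}&\sum_ng(P_i-5n)\,J\Big(\sum_{j\sim i}\phi^{(n)}_{ij}(Y^{1-p})-\operatorname{cl}Y_i^p\Big)\\&-\Big(1-\sum_ng(P_i-5n)\Big)\sin\big(2\pi\operatorname{cl}Y_i^p\big),\end{aligned}\tag{19}$$

where both sums over $n$ run over $n\ge0$ with $n+1\equiv p\pmod2$. The first term writes a new layer. The second holds the register near an integer point.

Divide the terms that involve only $i$ equally among its neighbours. This writes $H_i=\sum_{j\sim i}H_{ij}$ with local $H_{ij}$, which are pairwise if the network is. The $H_{ij}$ and their first derivatives are bounded by some $M=M(\Delta,q,d)$.

Apply Theorem 4.1 with this $M$, with $2d+1$ channels, and with a small $\xi\le\eta$ to be chosen in terms of $\Delta,q,d,\eta$. It gives constants $\nu,c,\ell_0$. Write $x_i=(z_i,w_i^0,w_i^1)$ and set

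$$\Lambda(z)=\ell+\frac1c\log\Big(1+\frac{z^2}{\ell^2}\Big),\qquad P_i=\int_0^{z_i}\frac{du}{\Lambda(u)},\qquad Y_i^p=\frac{w_i^p}{\Lambda(z_i)}.$$

Put $b_{ij}(x)=H_{ij}(P,Y)$ and $b_i=\sum_jb_{ij}$.

Below, $C_0$ denotes constants depending only on $\Delta,q,d$. For $\ell\ge1/(c\xi)$ we have $|\Lambda'|\le\xi$. The derivative of $H$ in a register coordinate vanishes when that coordinate lies outside $[-2,q+2]$. Therefore

$$|\nabla_{x_l}b_{ij}|\le C_0/\Lambda(z_l)\qquad\text{everywhere}.\tag{20}$$

So Theorem 4.1 applies for all sufficiently large $\ell$, and we use its coefficients (5).

The decoder returns $n=\max(0,\lfloor P_i/5\rfloor)$ and the integer point nearest to $Y_i^{n\bmod2}$.

**Step 2: removing the noise.** Use the time $\tau=\nu t$, and put

$$E_i(\tau)=x_i(\tau)-x_i(0)-\int_0^\tau b_i(x)\,d\tau'.$$

Let $\tau_0=0$ and $\tau_{k+1}=\tau_k+\Lambda(\tau_k)$, so that $\tau_k\ge k\ell$. By the Markov property, Theorem 4.1 applies from each time $\tau_k$ with $\lambda=\Lambda(\tau_k)$. The total failure probability over all nodes and all $k$ is at most

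$$N\sum_{k\ge0}e^{-c\Lambda(\tau_k)}\le Ne^{-c\ell}\sum_{k\ge0}\frac1{1+k^2}\le3Ne^{-c\ell}.\tag{21}$$

From now on we work on the complementary event, and the argument is deterministic.

On $[\tau_k,\tau_{k+1}]$ we have $|E_i(\tau)-E_i(\tau_k)|\le2\xi\Lambda(\tau_k)$. Let $\tilde E$ interpolate $E$ linearly between the $\tau_k$, and set $\tilde x=x-E+\tilde E$. This path is Lipschitz and starts at $x(0)$. It satisfies

$$|\tilde x-x|\le4\xi\Lambda(\tau),\qquad|\tilde x'-b(x)|\le2\xi\quad\text{a.e.}\tag{22}$$

Consider the maximal initial interval on which $\min_i\tilde z_i\ge\tau/4-\ell$. On it, $\Lambda(\tilde z_i)\ge\Lambda(\tau)-4/c$. For small $\xi$, it follows that $\Lambda\ge\Lambda(\tau)/2$ between $\tilde z_i$ and $z_i$. By (20) and (22),

$$|\tilde x'-b(\tilde x)|\le C_0\xi\le\tfrac12.\tag{23}$$

In Steps 2–4, $P$ and $Y$ are evaluated along $\tilde x$.

Suppose that node $i$ has the smallest clock. If $\alpha(P_i-m)\ne0$, then $m-P_j\le m-P_i<\frac14$ for every $j$, so $\rho(m-P_j)=0$. Hence $H_i^{\rm clock}=1$, and (23) gives

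$$\min_i\tilde z_i(\tau)\ge\tau/2.\tag{24}$$

The maximal interval is therefore $[0,\infty)$.

Define the local time of node $i$ by $ds_i=d\tau/\Lambda(\tilde z_i)$. Use (23) and $|\Lambda'|\le\xi$, with $\xi$ small enough. Then

$$\Big|\frac{dP_i}{ds_i}-H_i^{\rm clock}\Big|\le\frac12,\qquad\Big|\frac{dY_i^p}{ds_i}-H_i^p\Big|\le\frac12,\tag{25}$$

where the second bound holds while $Y_i^p\in[-1,q+1]^d$.

**Step 3: synchronization.** For an integer $m\ge1$, let $t_i(m)$ be the first value of $\tau$ at which $P_i=m$. It is finite by (24). For $m\le0$ put $t_i(m)=0$.

Near a half-integer, (18) equals $1$. So a clock that has reached a half-integer never falls below it.

Suppose a neighbour $j$ had $P_j<m-\frac12$ at time $t_i(m)$, with $m\ge1$. Just before that time, (18) would be at most $-1$, so $P_i$ would be strictly decreasing. This is impossible at a first hitting time. Hence

$$P_j(\tau)\ge m-\tfrac12\qquad\text{whenever }\tau\ge t_i(m)\text{ and }j=i\text{ or }j\sim i.\tag{26}$$

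**Step 4: correctness of the registers.** Put $y^{(-1)}=0$. We prove by induction on $n\ge-1$ that, for every node $i$,

$$\big|Y_i^{n\bmod2}-y_i^{(n)}\big|\le\tfrac18\qquad\text{on }[t_i(5n-1),\,t_i(5n+7)].\tag{27}$$

For $n=-1$ and $n=0$, the register starts at the stated value, and only the holding term acts on this interval. At distance $\frac18$ from an integer, that term restores with strength $\sin(\pi/4)>\frac12$. So (25) gives (27).

Assume (27) for $n-1$ and $n$, and let $p=(n+1)\bmod2$. On $[t_i(5n+2),t_i(5n+12)]$, the only gate that can act on register $p$ is $g(P_i-5n)$.

When this gate is nonzero, $5n+2<P_i<5n+5$. By (26), the current time then lies between $t_j(5n)$ and $t_j(5n+6)$, for $j=i$ and for every $j\sim i$. By (27) for $n$, all arguments of the messages to $i$ are within $\frac18$ of their correct values. The extended messages are constant there. So the sum of messages in (19) is exactly $y_i^{(n+1)}$.

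At time $t_i(5n+2)$, register $p$ is within $\frac18$ of $y_i^{(n-1)}$. It stays in $[-\frac14,q+\frac14]^d$, because (19) points inward with strength at least $1$ on the boundary of this box.

Since $dP_i/ds_i\le\frac32$, the last passage from $5n+3$ to $5n+4$ before $t_i(5n+4)$ takes local time at least $\frac23$. The gate equals $1$ throughout this passage. At time $t_i(5n+4)$, the error relative to $y_i^{(n+1)}$ is therefore at most

$$(q+1)e^{-2J/3}+\frac1{2J}<\frac18.$$

From then until $t_i(5n+12)$, a coordinate with error $\frac18$ is restored with strength at least $\min(J/8,\sin(\pi/4))>\frac12$. This proves (27) for $n+1$.

**Step 5: decoding.** By (22), the clocks and registers of $x$ and $\tilde x$ differ by at most $C_0\xi<\frac14$. If the decoder reports layer $n$ at node $i$, then the clock of $\tilde x_i$ lies in $(5n-\frac14,\,5n+\frac{21}4)$. By (26), the current time lies in the interval of (27). Rounding therefore returns $y_i^{(n)}$ exactly.

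By (24), the clock of $x_i$ is at least $\int_0^{\tau/2}du/\Lambda(u)-\frac14$. This lower bound increases with $\tau$. At $\tau=C_1n(\ell+\log n)$, with $n\ge1$ and $\ell\ge1$, it is at least

$$\frac{C_1n(\ell+\log n)}{2\big(\ell+2c^{-1}\log(1+C_1n^2)\big)}-\frac14.$$

This is at least $5n$ if $C_1$ is large enough in terms of $c$. Return to the time $t=\tau/\nu$, and absorb the factor $3$ in (21) by decreasing $c$ and increasing $C$. ∎

### A.5 Proofs of the obstructions

*Proof of Proposition 5.1.* The proofs of (8) and (9) use only a bound on the matrix $L$. They remain valid when $L$ depends on the state. So (2) satisfies Doeblin's condition. ∎

*Proof of Proposition 5.3.* **Part 1.** For a constant array $F$ of coefficients, let $L(F)$ be its interaction matrix. The corresponding invariant law is symmetric. Lemma A.2 therefore gives a solution $\chi_F$ of $-\mathcal A_{L(F)}\chi_F=v$. This solution and its gradient are bounded uniformly over $|F|\le M$.

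Divide time into blocks of length $T$. Let $F(s)$ be the value of $f(x)$ at the start of the block containing $s$. Apply Itô's formula to $x+\chi_F(v)$ on each block and sum. This gives

$$|x(t)-x(0)|\le C(1+t/T)+|Z_t|+C\int_0^t|f(x(s))-F(s)|\,|v(s)|\,ds,$$

where each coordinate of the martingale $Z$ has quadratic variation at most $Ct$.

Almost surely $Z_t=o(t)$, and $\int_0^t|v|\,ds=O(t)$ by Lemma A.1. If the coefficients converge, the last integral in the display is $o(t)$. Then $\limsup|x(t)|/t\le C/T$. Let $T\to\infty$ through the integers.

**Part 3.** By symmetry, the interaction forces sum to zero. So $\sum_iv_i$ is an Ornstein–Uhlenbeck process with stationary mean zero, and its time average tends to zero. This contradicts (6) when every node receives the same constant total message, of size greater than $\xi$.

**Parts 2 and 4.** Fix a smooth function $\vartheta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $T\ge\max(1,|x'-x|)$, put $h(s)=(x'-x)\vartheta(s/T)$.

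Let $(X,V)$ solve (3) from $(x,0)$, and let $\mathcal F(x,v)$ denote the velocity drift. Then $(X+h,V+h')$ starts at $(x',0)$ and solves (3) with the additional drift

$$W=h''+\mathcal F(X,V)-\mathcal F(X+h,V+h').$$

It coincides with $(X,V)$ after time $T$. By Girsanov's theorem, the relative entropy between the laws from $(x,0)$ and $(x',0)$, at any time $t\ge T$, satisfies

$$\mathrm{KL}\le\frac1{2\epsilon^2}\,\mathbb E\int_0^T\|W\|_2^2\,ds.$$

For constant coefficients, $\|W\|_2\le C|x-x'|\,T^{-1}(1+|V|^2)$. Lemma A.1 gives $\mathrm{KL}\le C|x-x'|^2/T$. Taking $T=t$ and applying Pinsker's inequality proves Part 2.

For Part 4, take $T=\ell$, and let $i$ be the node at which the inputs differ. By locality, $W$ is supported on $i$ and its neighbours, and $\|W\|_2\le C\Psi$. Lemma A.1 gives $\mathrm{KL}\le C\ell$, with $C$ independent of $N$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. ∎
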